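\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\pi_{\mathrm{ref}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Split}{\textsc{Split}}

\title{NAAN: Nested Adaptive Anchors and the Votes--Compute Trade-off in Preference-Guided Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-guided decoding steers a frozen language model with a critic that predicts whether a rollout will beat an anchor response. We determine, up to polynomial factors, how many queries such a critic needs in the worst case to sample the KL-regularized optimal policy. We assume bounded Bradley--Terry rewards, a critic that is accurate to a constant factor at every prefix, and accurate comparisons of complete responses. Let $\eta$ be the KL coefficient and let $C$ bound the density of the optimal policy relative to the reference model. If the critic predicts the outcome of $k$ independent votes on the same rollout, the query complexity is
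\[
\max\bigl\{1,\;C/(2\sigma(\eta\ln C))^{k}\bigr\},
\]
where $\sigma$ is the logistic function. A win-rate critic ($k=1$) therefore leaves every decoder with essentially the cost of unguided sampling, while $2/\eta+\frac32\ln C$ votes give polynomial cost. Our decoder, NAAN, attains the bound by generating its own anchors. Greedy anchors can require exponentially more votes. We also determine the minimax regret at a given budget up to a logarithmic term, and show that NAAN is optimal up to polynomial factors for every single-anchor feedback protocol with log-Lipschitz likelihoods. Finally, if on-policy win rates are logistic-linear in known features, the critic can be learned from a number of votes that is polynomial in $1/\eta$ and $\ln C$, though exponential in the reward range.
\end{abstract}

\section{Introduction}

Inference-time alignment leaves a reference model $\pr$ frozen and tries to sample from the KL-regularized optimum $\pi^\star\propto\pr e^{r/\eta}$. Without guidance this takes about $C=\max_y\pi^\star(y)/\pr(y)$ generations, and $C$ can be exponential in the response length. A critic that estimates the soft value $\E[e^{r/\eta}\mid s]$ of each prefix $s$ removes this cost \citep{zhou}, even if it is only accurate to a constant factor \citep{rohatgi,golowich}. Training that critic, however, requires numerical rewards.

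PITA, due to Bobbili et al.\ \citep{pita}, trains the critic on preference labels instead. It compares rollouts from $\pr$ with a greedy completion, which we call the \emph{anchor}. Its authors express the soft value through the distribution of a rollout's probability of beating the anchor. Their algorithm then replaces this distribution by its mean, the win rate. This leaves open the question that motivates the approach: \emph{can a critic that predicts preference labels do the work of the soft value, and at what cost in inference compute?}

A failure of one decoding rule would not settle this question, because a decoder could backtrack, run many particles, or change its anchor. Existing guarantees for imperfect critics do not settle it either, because a win rate can differ from the soft value by an exponential factor.

In this work we answer the question for all decoders. We assume Bradley--Terry preferences with rewards in $[0,B]$, a critic that is accurate to a constant factor, and accurate comparisons of complete responses. The deciding quantity is the number $k$ of votes on a single rollout whose joint outcome the critic predicts. Up to polynomial factors, the worst-case cost of sampling from $\pi^\star$ is
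\begin{equation}\label{eq:law}
\Lambda_k(C)=\max\Bigl\{1,\frac{C}{(2\sigma(\eta\ln C))^k}\Bigr\}=C^{[1-k/k^\star]_+},
\qquad k^\star=\frac{\ln C}{\ln(2\sigma(\eta\ln C))}.
\end{equation}
Each vote divides the cost by the same factor, until the cost becomes polynomial at $k^\star$. For $C>1$ the threshold satisfies
\begin{equation}\label{eq:kstar}
\max\{2/\eta,\ \log_2C\}\le k^\star\le 2/\eta+\tfrac32\ln C .
\end{equation}
For comparison, estimating a rollout's reward to accuracy $\eta$ against a distant anchor takes on the order of $e^B/\eta^2$ votes.

The upper bound is attained by \textbf{NAAN (Nested Adaptive Anchors)}. This decoder uses guided samples as new anchors until the critic leads it to no new reward level. Table~\ref{tab:summary} compares the resulting costs.

\begin{table}[ht]
\centering
\caption{Worst-case queries to sample from $\pi^\star$, up to polynomial factors, in the model of Section~\ref{sec:prelim}.}
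\label{tab:summary}
\begin{tabular}{lll}
\toprule
\textbf{Critic} & \textbf{Queries} & \textbf{Source}\\
\midrule
None & $C$ & \citep{block,rohatgi}\\
Soft value & $1$ & \citep{zhou,rohatgi}\\
Win rate, as in PITA, with any anchors & $C$ & Theorem~\ref{thm:votes}\\
$k$ votes, anchors chosen by the decoder & $C^{[1-k/k^\star]_+}$ & Theorem~\ref{thm:votes}\\
$k$ votes, greedy anchors & at least $C\exp(-kC^\eta e^{-B})$ & Theorem~\ref{thm:greedy}\\
\bottomrule
\end{tabular}
\end{table}

We prove three further results. A single quantity, the hiding ratio, gives the query complexity of every single-anchor feedback protocol with log-Lipschitz likelihoods (Theorem~\ref{thm:general}). For a budget of $N$ queries above a polynomial minimum, the minimax regret is $[B-\eta k\ln(2\sigma(B))-\eta\ln N]_+$, up to $\eta$ times a logarithm (Theorem~\ref{thm:regret}). Finally, a $k$-vote critic is a product of $k$ ordinary win rates under successively guided policies. When these are logistic-linear, they can be learned from a number of votes that is polynomial in the dimension, $e^B$, $1/\eta$ and $\ln C$ (Theorem~\ref{thm:learn}).

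\section{Related Work}

Guided decoding uses prefix classifiers \citep{fudge}, expected rewards \citep{mudgal}, soft values \citep{zhou} or win rates \citep{pita}. Zhou et al.\ \citep{zhou} show that one decoding rule based on expected rewards is suboptimal. Our lower bounds hold for every rule. The closest theory is that of Rohatgi et al.\ \citep{rohatgi}, Golowich et al.\ \citep{golowich} and Zhu and Lu \citep{zhulu}. They analyze backtracking and particle methods in terms of how well the critic approximates the soft value or satisfies its Bellman equation. We use the uniform multiplicative error model of \citep{rohatgi}, but our critic predicts feedback labels, and the decoder must find the anchors that make those labels informative. Appendix~\ref{app:related} credits the techniques that we borrow.

\section{Preliminaries}\label{sec:prelim}

\textbf{Generation:} Fix a prompt. A response $y$ consists of $T$ tokens from an alphabet of size $A$. We only consider prefixes and responses that have positive probability under $\pr$. Prefixes include the empty string $\emptyset$ and complete responses. For a function $\phi$ on responses, write $\bar\phi(s)=\E_{y\sim\pr(\cdot\mid s)}\phi(y)$.

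\textbf{Objective:} An \emph{instance} consists of $\pr$ and a reward $r(y)\in[0,B]$. Let $\beta=1/\eta$. The value $V(\pi)=\E_\pi r-\eta\KL(\pi\|\pr)$ is maximized by $\pi^\star\propto\pr e^{\beta r}$. We have $V(\pi^\star)=\eta\ln\E_{\pr}e^{\beta r}$, and the \emph{regret} of $\pi$ is $V(\pi^\star)-V(\pi)=\eta\KL(\pi\|\pi^\star)$. The instance has \emph{coverage at most $C$} if $\pi^\star\le C\pr$ pointwise. This always holds for $C=e^{\beta B}$, so we take $1<C\le e^{\beta B}$.

\textbf{Preference critics:} A vote prefers $y$ to $z$ with probability $\sigma(r(y)-r(z))$, independently of other votes \citep{bt}. Here $\sigma(t)=1/(1+e^{-t})$. The \emph{$k$-vote critic} has the heads
\[
W_j(s,z)=\E_{y\sim\pr(\cdot\mid s)}\bigl[\sigma(r(y)-r(z))^j\bigr],\qquad 0\le j\le k.
\]
Thus $W_j(s,z)$ is the probability that one rollout from $s$ wins $j$ votes in a row against the anchor $z$. The regression target of PITA is $W_1$ with a greedy anchor. Its iterations change the roll-in policy but keep the rollouts on $\pr$, so they do not change this target. The \emph{full} $k$-vote critic also predicts every other pattern of votes, that is, $\E[p^i(1-p)^j\mid s]$ for $p=\sigma(r(y)-r(z))$ and $i+j\le k$.

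\textbf{General feedback:} A \emph{protocol} is a family of functions $K_0\equiv1,K_1,\dots,K_J:[0,B]^2\to(0,1]$. Here $K_j(u,v)$ is the probability of a feedback event when the rollout has reward $u$ and the anchor has reward $v$. Its critic has heads $W_j(s,z)=\E[K_j(r(y),r(z))\mid s]$. We require each $\ln K_j(\cdot,v)$ to be $\ell$-Lipschitz for some $\ell\ge\beta$, and we set $L=\lfloor\ell B\rfloor+1$. The $k$-vote critic has $J=k$ and $\ell=k+\beta$. We write
\[
\pi_{j,z}(y)\propto\pr(y)K_j(r(y),r(z)).
\]

\textbf{Decoders:} A decoder is a randomized algorithm that knows the parameters and outputs one response, whose law we denote by $\hat\pi$. Fix $\kappa>1$ and $\xi\ge0$, and let $\delta=1-1/\kappa$. The decoder may make three kinds of queries.
\begin{enumerate}
\item A \emph{model query} $s$ returns the next-token distribution $\pr(\cdot\mid s)$.
\item A \emph{critic query} $(j,s,z)$ returns a number in $[W_j(s,z)/\kappa,\ \kappa W_j(s,z)]$.
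\item A \emph{comparison query} $(y,z)$ on complete responses returns $r(y)-r(z)$ to within $\xi$.
\end{enumerate}
Worst cases are taken over instances and valid answers. Our upper bounds allow the errors to depend adversarially on the past. Our lower bounds hold for a fixed critic and $\xi=0$.

For preference critics, $r(y)-r(z)=\ln W_1(y,z)-\ln W_1(z,y)$. Comparison queries are therefore redundant if the critic is accurate to a factor $e^{\xi/2}$ on complete responses.

\section{NAAN: Nested Adaptive Anchors}

Suppose that the responses found so far have reward distribution $\nu$, and that a rare set of responses has reward $m$. Per unit of reference probability, the rare set has relative weight $I(\nu,m)$ in the target. Its relative effect on any head with an available anchor is at most $D(\nu,m)$. These quantities are
\[
I(\nu,m)=\frac{e^{\beta m}}{\int e^{\beta u}\,d\nu(u)},\qquad
D(\nu,m)=\max_{j}\ \max_{v\in\operatorname{supp}\nu}\frac{K_j(m,v)}{\int K_j(u,v)\,d\nu(u)}\ \ge1 .
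\]
Decoding is hard when a set matters to the target but barely moves the critic.

\begin{definition}
The \emph{hiding ratio} at coverage $C$ is $H_C=\sup\min\{C,I(\nu,m)\}/D(\nu,m)$. The supremum is over $m\in[0,B]$ and distributions $\nu$ supported on at most $L$ points of $[0,B]$. We write $H$ for $H_C$ at $C=e^{\beta B}$.
\end{definition}

Taking $\nu$ to be the point mass at $m$ shows that $H_C\ge1$. For votes, the next lemma shows that a point mass at distance $\eta\ln C$ below $m$ is the worst case, up to a constant.

\begin{lemma}\label{lem:ratio}
Let $F:\R\to(0,1)$ be strictly increasing and log-concave, and let $K_j(u,v)=F(u-v)^j$ for $0\le j\le k$. Then
\[
H_C\le\frac{2}{F(0)}\max\Bigl\{1,\ C\Bigl(\frac{F(0)}{F(\eta\ln C)}\Bigr)^k\Bigr\}.
\]
In particular, the $k$-vote critic has $H_C\le4\Lambda_k(C)$.
\end{lemma}

\subsection{Algorithm}

NAAN uses a branching sampler $\Split(g,f,n)$. It is guided by a positive function $g$, and it targets $\pi_f\propto\pr f$ for a possibly different positive function $f$.

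The sampler starts with $n$ particles $(\emptyset,v_0)$, where $v_0$ is an estimate of $\bar g(\emptyset)$. At each depth, for every particle $(s,v)$ and token $a$, it first obtains an estimate $v'$ of $\bar g(sa)$. It then creates an independent $\mathrm{Poisson}(\pr(a\mid s)v'/v)$ number of children $(sa,v')$ for each such pair. At depth $T$ it selects a particle $(y,v)$ with probability proportional to $\hat f(y)/v$, where $\hat f$ estimates $f$, and returns $y$. If no particle survives, it returns a sample from $\pr$.

\begin{lemma}\label{lem:split}
Suppose that $f\le Mg$, that the estimates of $\bar g$ are accurate to a factor $\kappa$, and that $\hat f$ is within a factor $\lambda$ of a fixed multiple of $f$. Then the output law $\rho$ of $\Split(g,f,n)$ satisfies
\[
\lambda^{-2}\Bigl(1+\frac{T\kappa^2M\bar g(\emptyset)}{n\bar f(\emptyset)}\Bigr)^{-1}\pi_f(y)\ \le\ \rho(y)\ \le\ \Bigl(1+\frac{n\kappa^2g(y)}{\bar g(\emptyset)}\Bigr)\pr(y).
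\]
The expected number of particles at each depth is at most $n\kappa^2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:base}. Algorithm~\ref{alg:naan} has two phases. The first collects anchors until every guided distribution $\pi_{j,z}$ mostly returns reward levels that already have an anchor. Its cost is polynomial whatever the hiding ratio. The second phase samples from $\pi^\star$, using the normalized sum of all heads at all anchors as its guide.

\begin{algorithm}[ht]
\caption{Nested Adaptive Anchors (NAAN)}\label{alg:naan}
\begin{algorithmic}[1]
\State \textbf{Input:} accuracy $\eps\in(0,1)$ and a bound $\hat H\ge H_C$.
\State Draw $z_0\sim\pr$. Set $Z\gets\{z_0\}$ and $R\gets\lceil4\kappa^2\ln(8L(J+1)/\eps)\rceil$.
\For{each $z\in Z$, including anchors added later, and each $j\in\{0,\dots,J\}$}
\Repeat
\State Draw $y\gets\Split(h,h,\lceil T\kappa^2\rceil)$ for $h=K_j(r(\cdot),r(z))$, estimating $\bar h$ and $h$ by critic queries.
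\State Compare $y$ with every anchor. If all estimated reward gaps exceed $3/(2\ell)$, add $y$ to $Z$.
\Until{$R$ consecutive draws add nothing}
\EndFor
\State Let $c_{j,z}$ be the critic's answer to $(j,\emptyset,z)$, and define $g(y)=\sum_{z\in Z}\sum_{j=0}^JK_j(r(y),r(z))/c_{j,z}$.
\State Set $n\gets\lceil8e^4T\kappa^4L(J+1)\hat H/\eps\rceil$.
\State \textbf{Output:} $\Split(g,\,e^{\beta(r(\cdot)-r(z_0))},\,n)$, using critic queries for $\bar g$ and comparison queries for the target.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results on Preference-Guided Decoding}

This section gives the guarantees for NAAN and the matching lower bounds. The proofs are in Appendix~\ref{app:main}. Throughout, the polynomial overhead is
\[
P=AT^2\kappa^6L^3(J+1)^2/\eps .
\]

\subsection{Query Complexity}

\begin{theorem}[Votes and compute]\label{thm:votes}
Consider the $k$-vote critic, with $k\ge1$, on instances with coverage at most $C$.
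\begin{enumerate}
\item[(a)] If $\xi\le\eps/(8(k+\beta))$, then NAAN with $\hat H=4\Lambda_k(C)$ satisfies $\hat\pi\ge(1-\eps)\pi^\star$ pointwise. It makes $O(P\Lambda_k(C))$ queries in expectation.
\item[(b)] Let $A\ge2$ and $T\ge1+\log_2C$. Every decoder that is within total variation $1/4$ of $\pi^\star$ on all these instances makes at least $\delta\Lambda_k(C)/512-1$ expected queries in the worst case. This holds even with the full $k$-vote critic.
\end{enumerate}
\end{theorem}

Part (b) does not depend on contrived errors. It holds, with $\delta=2^{-b-2}$, for the true critic rounded to $b$ significant bits. For $k=1$ and $2\le C\le e^{\beta B/2}$, order $C$ queries are needed even with the \emph{exact} win rate. In the worst case, then, neither more training data nor a better search procedure makes a black-box win-rate critic efficient. Allowing the $k$ votes to use different anchors weakens (b) by at most a factor $k$.

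Theorem~\ref{thm:votes} has a counterpart for every protocol.

\begin{theorem}[General feedback]\label{thm:general}
Fix any protocol.
\begin{enumerate}
\item[(a)] If $\xi\le\eps/(8\ell)$ and the instance has coverage at most $C$, then NAAN with any $\hat H\ge H_C$ satisfies $\hat\pi\ge(1-\eps)\pi^\star$. It makes $O(P\hat H)$ queries in expectation.
\item[(b)] Let $A\ge\max\{2,L\}$ and $T\ge1+\beta B/\ln2$. Every decoder that is within total variation $1/4$ of $\pi^\star$ on all instances makes at least $\delta H/512-1$ expected queries in the worst case.
\end{enumerate}
\end{theorem}

\textbf{Examples:} The soft value corresponds to $K_1(u,v)=e^{\beta(u-B)}$, which has $H=1$. For a critic that predicts the expected reward, as in controlled decoding \citep{mudgal}, the proof of (b) applies with $\nu$ the point mass at $B/2$, $m=B$ and $D=2$. Every decoder then needs order $\delta e^{B/(2\eta)}$ queries.

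For listwise feedback, suppose that the rollout competes with $q$ copies of the anchor, so that $F(t)=e^t/(e^t+q)$. Then $F(\eta\ln C)/F(0)<C^\eta$. The proof of Theorem~\ref{thm:votes}(b) gives a lower bound of order $\delta C^{1-k\eta}$, however long the lists are.

The next result shows that the choice of anchors matters as much as the number of votes.

\begin{theorem}[Greedy anchors]\label{thm:greedy}
In the setting of Theorem~\ref{thm:votes}(b), suppose that every anchor in a critic query must be the greedy completion of some incomplete prefix. Then the worst-case expected number of queries is at least
\[
\delta C\exp(-kC^\eta e^{-B})/1536-1 .
\]
\end{theorem}

For example, take $\eta=1$ and $C=e^{B/2}$. NAAN has polynomial cost with $\lceil2+3B/4\rceil$ votes. With greedy anchors, the cost is at least of order $\delta e^{B/2}$ for every $k\le e^{B/2}$.

\subsection{Regret Bound}

Let $\mathrm{Reg}_k(N)$ be the minimax regret over all instances, for decoders that use the $k$-vote critic and make at most $N$ queries in expectation.

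\begin{theorem}\label{thm:regret}
Let $k\ge1$, $\beta B\ge1$, $A\ge2$ and $T\ge1+\beta B/\ln2$. There is a number $P_0$, bounded by a polynomial in $A,T,\kappa,k,\beta,B$, such that for $\xi\le1/P_0$ and every $N\ge P_0$,
\[
\mathrm{Reg}_k(N)=\bigl[B-\eta k\ln(2\sigma(B))-\eta\ln N\bigr]_+\ \pm\ O\bigl(\eta\ln(P_0/\delta)\bigr).
\]
\end{theorem}

In terms of regret, one more vote is therefore worth a factor $2\sigma(B)$ in inference compute.

\subsection{Learning the Critic from Single Votes}

The head $W_k$ can be exponentially small, so multiplicative accuracy may look out of reach. However,
\begin{equation}\label{eq:product}
W_j=\prod_{i=1}^jw_i,\qquad
w_i(s,z)=\frac{W_i(s,z)}{W_{i-1}(s,z)}=\E_{y\sim\pi_{i-1,z}(\cdot\mid s)}\,\sigma(r(y)-r(z)).
\end{equation}
Each factor is an ordinary win rate in $[\sigma(-B),\sigma(B)]$, measured on rollouts that are guided by the earlier factors. A round of training thus acts as one more vote, provided that its rollouts are guided and not drawn from $\pr$.

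\begin{assumption}\label{ass:linear}
There are known features $\Phi_j(x,s,z)\in\R^d$ of norm at most $1$, and unknown $\theta_1,\dots,\theta_k$ of norm at most $S$, where $S\ge1$. For all prompts $x$, prefixes $s$, anchors $z$ and $1\le j\le k$, we have $w_j(x,s,z)=\sigma(\langle\theta_j,\Phi_j(x,s,z)\rangle)$.
\end{assumption}

This is stronger than the linear reward assumption of \citep{pita}, which concerns only complete responses. It holds, for example, when $\pr$ and $r$ depend on a prefix through a known recursively updated state, including the position, that takes $q$ values. One-hot features of pairs of states then give $d=q^2$ and $S=\max\{1,Bq\}$.

\begin{theorem}\label{thm:learn}
Let Assumption~\ref{ass:linear} hold and let $\eps,\xi\in(0,1)$. There is a learner that answers any adaptive sequence of critic and comparison queries, over any number of prompts. It uses only $\pr$, the features and one vote per training rollout. In total it requests at most
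\[
\widetilde O\bigl(d^2e^{2B}\xi^{-2}+d^3k^4e^{4B}\bigr)
\]
votes. With probability at least $1-\eps$, all its answers are valid with $\kappa=e$, and its training makes $\mathrm{poly}(A,T,d,k,e^B,1/\xi,1/\eps,\ln S)$ calls to $\pr$ and the features.

Now let $k\ge k^\star$ and $\xi=\eps/(8(k+\beta))$. On each prompt with coverage at most $C$, NAAN with this learner is within total variation $2\eps$ of $\pi^\star$. It makes $O(P/\eps)$ queries with probability at least $1-2\eps$.
\end{theorem}

By \eqref{eq:kstar}, we may take $k=\lceil2/\eta+\frac32\ln C\rceil$. The bound is exponential in $B$, as is the bound of \citep{pita}. It is polynomial in $1/\eta$ and $\ln C$, and it needs no assumption that the training data cover the features.

\section{Conclusion}

Whether a preference critic can replace the soft value depends on how many votes per rollout it predicts and on where its anchors come from. In the worst case, a win-rate critic cannot replace it. A critic that predicts $k^\star$ votes against self-generated anchors can, and below this threshold votes and compute trade at a fixed rate.

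These results have limits. They are worst-case statements, so they do not contradict the empirical gains of PITA. We have not optimized the polynomial overhead or run experiments. The lower bounds treat the critic as a black box, and for $k\ge2$ they rely on its finite precision. The upper bounds need accuracy at every queried prefix and anchor, which we derive from data only under Assumption~\ref{ass:linear}. Whether the same trade-off holds under average-case errors remains open.

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Sampling:} The use of approximate values to sample from a tree goes back to Sinclair and Jerrum \citep{sj}. The routine \Split{} is a splitting method in the spirit of ``go with the winners'' \citep{av} and of the particle methods in \citep{golowich}. We claim no novelty for it. We prove Lemma~\ref{lem:split} because we need pointwise bounds under adaptive errors. Using samples to set the next threshold is the idea behind nested sampling \citep{skilling} and adaptive multilevel splitting \citep{cerou}. Refining a proposal at sampled points is the idea behind adaptive rejection sampling \citep{gilks}, and our guide $g$ is a mixture of the kind used in multiple importance sampling \citep{veach}. Hidden-subtree lower bounds are standard; see, for example, \citep{zhulu}.

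\paragraph{Learning:} Chen et al.\ \citep{sepopo} update the comparison policy to avoid saturated preferences, and Kim et al.\ \citep{kim} study how on-policy preference learning improves coverage. Both concern the training of a policy, and not the cost of decoding. Foster et al.\ \citep{foster} give efficient token-level algorithms that use numerical rewards and linear soft values. Our learner uses the standard core-set method of KWIK learning and local planning \citep{kwik,yin}.

\section{Proofs of Base Results}\label{app:base}

\subsection{Proof of Lemma~\ref{lem:ratio}}

\begin{proof}
Let $\psi(t)=\ln(F(t)/F(0))$. This function is concave and strictly increasing, with $\psi(0)=0$ and $\psi\le\ln(1/F(0))$. Put $\Delta=\eta\ln C$ and $\Lambda=\max\{1,e^{\beta\Delta-k\psi(\Delta)}\}$. Fix $\nu$ and $m$.

If no support point of $\nu$ is below $m$, then $I\le1\le D$ and there is nothing to prove. Otherwise let $v$ be the largest support point below $m$, and set
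\[
x=m-v>0,\qquad j=\min\{k,\lceil\beta x/\psi(x)\rceil\}.
\]
We claim that every $u\in\operatorname{supp}\nu$ satisfies
\begin{equation}\label{eq:envelope}
\frac{K_j(u,v)}{K_j(m,v)}=e^{j(\psi(u-v)-\psi(x))}\le\frac{\Lambda}{F(0)}\max\{e^{\beta(u-m)},1/C\}.
\end{equation}
By the choice of $v$, either $u\ge m$ or $u\le v$.

\textbf{Case $u\ge m$.} Concavity and the upper bound on $\psi$ give
\[
0\le\psi(u-v)-\psi(x)\le\min\{(u-m)\psi(x)/x,\ \ln(1/F(0))\}.
\]
Since $j\le1+\beta x/\psi(x)$, the ratio in \eqref{eq:envelope} is at most $e^{\beta(u-m)}/F(0)$.

\textbf{Case $u\le v$.} Let $t=m-u\ge x$, so that $u-v=x-t\le0$. Comparing the chord of $\psi$ over $[x-t,x]$ with its chords over $[0,x]$ and $[0,t]$ gives
\[
\psi(x)-\psi(x-t)\ge\max\{t\psi(x)/x,\ \psi(t)\}.
\]
If $j\ge\beta x/\psi(x)$, the ratio is at most $e^{-\beta t}$. Otherwise $j=k$, and the ratio is at most $e^{-k\psi(t')}$, where $t'=\min\{t,\Delta\}$. The function $t'\mapsto\beta t'-k\psi(t')$ is convex, so on $[0,\Delta]$ it is at most its larger endpoint value, which is $\ln\Lambda$. Hence the ratio is at most $\Lambda e^{-\beta t'}=\Lambda\max\{e^{-\beta t},1/C\}$.

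This proves \eqref{eq:envelope}. Integrating it against $\nu$ gives
\[
\frac1{D(\nu,m)}\le\frac{\Lambda}{F(0)}\Bigl(\frac1{I(\nu,m)}+\frac1C\Bigr)\le\frac{2\Lambda}{F(0)\min\{C,I(\nu,m)\}}.\qedhere
\]
\end{proof}

\paragraph{Proof of \eqref{eq:kstar}:} For $F=\sigma$ we have $\psi(\Delta)=\ln(1+\tanh(\Delta/2))\le\min\{\Delta/2,\ln2\}$. The inequalities $1/\ln(1+t)\le1/t+1/2$ and $\coth t\le1/t+1$, valid for $t>0$, give $1/\psi(\Delta)\le2/\Delta+3/2$. Both bounds now follow from $k^\star=\ln C/\psi(\Delta)$ and $\ln C=\Delta/\eta$.

\subsection{Proof of Lemma~\ref{lem:split}}

\begin{proof}
Condition on $v_0$. For $\phi\ge0$, let $X_t^\phi$ be the sum of $\bar\phi(s)/v$ over the particles $(s,v)$ at depth $t$. Now condition on the past, including all estimates $v'$ used to create depth $t+1$. The offspring counts are independent Poisson variables, so
\begin{align*}
\E X_{t+1}^\phi&=\sum_{(s,v)}\sum_a\frac{\pr(a\mid s)v'}{v}\cdot\frac{\bar\phi(sa)}{v'}=X_t^\phi,\\
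\operatorname{Cov}(X_{t+1}^\phi,X_{t+1}^f)&=\sum_{(s,v)}\sum_a\frac{\pr(a\mid s)\bar\phi(sa)}{v}\cdot\frac{\bar f(sa)}{v'}\le\kappa MX_t^\phi.
\end{align*}
The inequality uses $\bar f(sa)\le M\bar g(sa)\le\kappa Mv'$. Summing over depths gives
\[
\E X_T^\phi=X_0^\phi,\qquad \E[X_T^\phi X_T^f]\le X_0^\phi(X_0^f+T\kappa M).
\]

Take $\phi=f\mathbf 1_y$. Given the final particles, the sampler returns $y$ with probability at least $\lambda^{-2}X_T^\phi/X_T^f$, where $0/0=0$. By the Cauchy--Schwarz inequality,
\[
\E\frac{X_T^\phi}{X_T^f}\ge\frac{(\E X_T^\phi)^2}{\E[X_T^\phi X_T^f]}\ge\frac{X_0^\phi}{X_0^f+T\kappa M}=\frac{\pi_f(y)}{1+T\kappa M/X_0^f}.
\]
The lower bound follows because $X_0^f\ge n\bar f(\emptyset)/(\kappa\bar g(\emptyset))$.

Every particle contributes at least $1/\kappa$ to $X_t^g$, and $\E X_t^g=X_0^g\le n\kappa$. This bounds the expected number of particles. In the same way, the expected number of particles at $y$ is at most $\kappa X_0^{g\mathbf 1_y}\le n\kappa^2\pr(y)g(y)/\bar g(\emptyset)$. Adding $\pr(y)$ for the case of extinction gives the upper bound.
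\end{proof}

\subsection{Hiding a Subtree}

Fix a finitely supported $\nu$, a reward $m$ and an integer $0\le q\le T-1$. Under $\pr$, let the first $q$ tokens be fair bits and let the next $T-q-1$ tokens be deterministic. The last token independently selects a reward from $\nu$. We call this the \emph{null instance}. For $w\in\{0,1\}^q$, \emph{instance $w$} is the same, except that all responses beginning with $w$ have reward $m$.

\begin{lemma}\label{lem:hide}
Let the $K_j$ be any nonnegative functions and let $D\ge1$. Suppose that $K_j(m,v)\le D\int K_j(u,v)\,d\nu(u)$ for every $j$ and every reward $v$ that a permitted anchor has in the null instance. Then the instances $w$ have $\kappa$-accurate critics for which the following hold, even with $\xi=0$.
\begin{enumerate}
\item[(a)] For uniform $w$, the probability that a decoder makes at most $Q$ queries and outputs a response beginning with $w$ is at most $(2Q+1)2^{1-q}D/\delta$.
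\item[(b)] If $2^q\le I(\nu,m)$, then a decoder that is within total variation $1/4$ of $\pi^\star$ on every instance $w$ makes at least $\delta2^q/(256D)-1$ expected queries on one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=q-\lceil\log_2(D/\delta)\rceil$, so that $2^{-t}\le2^{1-q}D/\delta$. If $t\le0$, part (a) is trivial. Otherwise call a string \emph{hot} if it begins with the first $t$ bits of $w$. The critic answers $(j,s,z)$ exactly if $s$ or $z$ is hot. In all other cases it returns the value $W_j^0(s,z)$ from the null instance.

We check that these answers are accurate. Suppose that neither $s$ nor $z$ is hot. Then $z$ has the same reward $v$ in both instances. Let $p$ be the probability that a rollout from $s$ begins with $w$. If $p=0$, then $W_j=W_j^0$. If $p>0$, then $|s|<t$, so $p\le2^{t-q}\le\delta/D$ and $W_j^0=\int K_j(u,v)\,d\nu(u)$. Therefore
\[
W_j=(1-p)W_j^0+pK_j(m,v)\in[(1-\delta)W_j^0,\ (1+\delta)W_j^0].
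\]
Since $1-\delta=1/\kappa$ and $1+\delta\le\kappa$, the answer is valid.

Fix the decoder's random choices. Its run on instance $w$ agrees with its run on the null instance, with exact answers, until it mentions a hot string. The first $Q$ queries and the output of the null run mention at most $2Q+1$ strings. These strings do not depend on $w$, and each is hot with probability at most $2^{-t}$. A union bound proves (a).

For (b), write $I=I(\nu,m)$. The optimal policy gives the responses beginning with $w$ probability $2^{-q}I/(2^{-q}I+1-2^{-q})\ge1/2$. The decoder must therefore output such a response with probability at least $1/4$. If it makes at most $N$ expected queries on every instance, it exceeds $8N$ queries with probability at most $1/8$. Part (a) then gives $1/8\le(16N+1)2^{1-q}D/\delta$, which implies the claim.
\end{proof}

\section{Proofs of the Main Theorems}\label{app:main}

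We prove the general theorem first, because the results for votes use it.

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Call a response \emph{covered} if its reward is within $2/\ell$ of the reward of some current anchor. Let $U$ be the set of covered responses. This set only grows.

\textbf{Step 1: the first phase closes.} Since $\xi\le1/(2\ell)$, every uncovered draw becomes an anchor, and the rewards of distinct anchors differ by more than $1/\ell$. Hence $|Z|\le L$.

Call a maximal sequence of draws with the same $(j,z)$ and the same $Z$ an \emph{attempt}. There are at most $L(J+1)+L\le2L(J+1)$ attempts, each with at most $R$ draws. By Lemma~\ref{lem:split} with $M=1$ and $\lambda=\kappa$, the conditional law of each draw is at least $\pi_{j,z}/(2\kappa^2)$.

Suppose that an attempt starts with $\pi_{j,z}(U)<1/2$. Each of its draws then adds an anchor with probability at least $1/(4\kappa^2)$. The attempt ends without an addition with probability at most $e^{-R/(4\kappa^2)}\le\eps/(8L(J+1))$. By a union bound, with probability at least $1-\eps/4$ the phase ends with
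\begin{equation}\label{eq:closed}
\pi_{j,z}(U)\ge1/2\qquad\text{for all }z\in Z\text{ and }0\le j\le J.
\end{equation}

\textbf{Step 2: the guide dominates the target.} Assume \eqref{eq:closed} and let $p=\pr(U)$. Assign each response in $U$ to an anchor that covers it. Let $\nu$ be the law of the assigned anchor's reward under $\pr(\cdot\mid U)$. Then $\nu$ has at most $L$ support points, and each is the reward of an anchor. By \eqref{eq:closed} and the Lipschitz condition,
\[
c_{j,z}\le\kappa W_j(\emptyset,z)\le2\kappa\,\E_{\pr}\bigl[K_j(r(y),r(z))\mathbf 1_U(y)\bigr]\le2e^2\kappa p\int K_j(u,r(z))\,d\nu(u).
\]
It follows that every response $y$, covered or not, satisfies
\[
g(y)\ge\frac{D(\nu,r(y))}{2e^2\kappa p}.
\]
Since $\beta\le\ell$, we also have $\E_{\pr}e^{\beta r}\ge e^{-2}p\int e^{\beta u}d\nu(u)$. The density $f=\pi^\star/\pr$ therefore satisfies
\[
f(y)\le\min\Bigl\{C,\frac{e^2}{p}I(\nu,r(y))\Bigr\}\le\frac{e^2}{p}\min\{C,I(\nu,r(y))\}\le\frac{e^2}{p}H_CD(\nu,r(y))\le2e^4\kappa\hat Hg(y).
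\]

\textbf{Step 3: the final sample.} The critic estimates $\bar g(s)=\sum_{j,z}W_j(s,z)/c_{j,z}$ to a factor $\kappa$ with at most $L(J+1)$ queries. Moreover, $\bar g(\emptyset)\le\kappa L(J+1)$ and $\bar f(\emptyset)=1$. Apply Lemma~\ref{lem:split} with $M=2e^4\kappa\hat H$ and $\lambda=e^{\beta\xi}\le e^{\eps/8}$. By the choice of $n$,
\[
\hat\pi\ge(1-\eps/4)\,e^{-\eps/4}\,(1+\eps/4)^{-1}\pi^\star\ge(1-\eps)\pi^\star.
\]
The Lipschitz condition gives $g\le e^{\ell B}\bar g(\emptyset)$, whether or not \eqref{eq:closed} holds. The same lemma thus yields a bound that we use later:
\begin{equation}\label{eq:density}
\hat\pi\le(1+n\kappa^2e^{\ell B})\,\pr.
\end{equation}

\textbf{Step 4: cost.} The first phase makes at most $2L(J+1)R$ draws, each with expected cost $O(AT^2\kappa^4+L)$. Since $R=O(\kappa^2L(J+1)/\eps)$, the total is $O(P)$. The second phase has expected cost $O(n\kappa^2TAL(J+1))=O(P\hat H)$. This proves (a).

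For (b), take any admissible $(\nu,m)$ with $I=I(\nu,m)\ge1$. Apply Lemma~\ref{lem:hide}(b) with $D=D(\nu,m)$ and $q=\lfloor\log_2I\rfloor\le T-1$. The resulting bound is at least $\delta I/(512D)-1$. Pairs with $I<1$ have $I/D<1$, so they do not affect $H$. Taking the supremum proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:votes}}

\begin{proof}
The function $\ln\sigma$ is concave and $1$-Lipschitz. Part (a) therefore follows from Theorem~\ref{thm:general}(a) and Lemma~\ref{lem:ratio}.

For (b), let $\nu$ be the point mass at $0$, and set $m=\Delta=\eta\ln C$ and $q=\lfloor\log_2C\rfloor$. Then $I=C$, and every instance $w$ has coverage at most $C$. All anchors in the null instance have reward $0$. A pattern with $i$ wins and $j$ losses, where $i+j\le k$, has likelihood ratio
\[
(2\sigma(\Delta))^i(2\sigma(-\Delta))^j\le(2\sigma(\Delta))^k=:D.
\]
Lemma~\ref{lem:hide}(b) gives the bound $\delta C/(512D)-1$. This is the claim when $C\ge D$, and the claim is trivial otherwise.
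\end{proof}

\paragraph{Variants:} In this null instance every critic value is a power of two. Rounding to $b$ significant bits erases relative perturbations of size $2^{-b-2}$. The rounded true critic thus returns the null value on all queries without a hot string, when we take $\delta=2^{-b-2}$. This is all that the proof of Lemma~\ref{lem:hide} uses.

If a query may use $k$ different anchors, the same $D$ applies, because all null anchors have reward $0$. The count $2Q+1$ becomes $(k+1)Q+1$.

For the exact win rate, take $q=\lfloor\log_2C\rfloor-1$ and let the last token be a fair bit. Responses that do not begin with $w$ have reward $\Delta$. The others have reward $2\Delta\le B$ or $0$, according to the last bit. Since $\sigma(\Delta)+\sigma(-\Delta)=1$, we have $W_1(s,z)=1/2$ unless $s$ or $z$ begins with $w$. The responses with reward $2\Delta$ have probability at least $1/2$ under $\pi^\star$, and the coverage is at most $2^{q+1}\le C$. The counting argument of Lemma~\ref{lem:hide} gives $(16N+1)2^{-q}\ge1/8$.

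\subsection{Proof of Theorem~\ref{thm:greedy}}

\begin{proof}
Let $b=B-\eta\ln C\ge0$. Let the last token select reward $0$ with probability $2/3$ and reward $b$ with probability $1/3$. Take $m=B$ and $q=\lfloor\log_2C\rfloor$, so that $I\ge C\ge2^q$. The hidden subtree has the largest reward and reference probability $2^{-q}$. Hence the coverage is at most $2^q\le C$.

Every greedy completion ends with the more likely last token, so it has reward $0$ in the null instance. For any pattern of at most $k$ votes against such an anchor, the likelihood at reward $B$ is at most $(\sigma(B)/\sigma(b))^k$ times the likelihood at reward $b$. We also have
\[
3\bigl(\sigma(B)/\sigma(b)\bigr)^k\le3(1+e^{-b})^k\le3\exp(kC^\eta e^{-B}).
\]
Lemma~\ref{lem:hide}(b) applies with $D$ equal to the last expression.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
Write $\psi=\ln(2\sigma(B))$ and $\ell=k+\beta$. Fix $\eps=1/(\ell B+T\kappa k)$. Let $P_0=\max\{cP,8\ell/\eps\}$, where $c\ge1$ is the absolute constant in the cost bound of Theorem~\ref{thm:votes}(a).

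\textbf{Upper bound.} We run NAAN at the largest inverse temperature that the budget allows. Let
\[
\beta'=\min\{\beta,\ (k\psi+\ln(N/P_0))/B\},\qquad \pi'\propto\pr e^{\beta'r}.
\]
Run NAAN for $\pi'$ with the same $\ell$ and with coverage bound $e^{\beta'B}$. The corresponding value of \eqref{eq:law} is $\Lambda'=\max\{1,e^{\beta'B-k\psi}\}\le N/P_0$. The expected cost is therefore at most $N$. Since $\pi'/\pi^\star\le e^{(\beta-\beta')B}$,
\[
V(\pi^\star)-V(\pi')\le\eta(\beta-\beta')B=[B-\eta k\psi-\eta\ln(N/P_0)]_+.
\]

It remains to account for the sampling error. The output law has the form $\hat\pi=(1-\eps)\pi'+\eps\rho$ for some distribution $\rho$. By \eqref{eq:density} and $\Lambda'\le e^{\beta B}$,
\[
\KL(\rho\|\pr)\le\ln\frac{1+n\kappa^2e^{\ell B}}{\eps}=O(1/\eps).
\]
The function $V$ is concave, and $V(\pi')\le B\le\eta/\eps$. Hence $V(\hat\pi)\ge V(\pi')-\eps B-\eps\eta\KL(\rho\|\pr)\ge V(\pi')-O(\eta)$.

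\textbf{Lower bound.} Let $\nu$ be the point mass at $0$, and set $m=B$, $D=e^{k\psi}$ and
\[
q=\lceil\log_2(6N(\beta B)^2D/\delta)\rceil.
\]
Suppose first that $q\le T-1$. The decoder exceeds $Q=N\beta B$ queries with probability at most $1/(\beta B)$. By Lemma~\ref{lem:hide}(a), there is an instance $w$ on which it outputs a response beginning with $w$ with probability at most $2/(\beta B)$. On that instance $V(\hat\pi)\le\E_{\hat\pi}r\le2\eta$, while $V(\pi^\star)\ge B-\eta q\ln2$. Thus
\[
\mathrm{Reg}_k(N)\ge B-\eta q\ln2-2\eta\ge B-\eta k\psi-\eta\ln N-\eta\ln\bigl(12e^2(\beta B)^2/\delta\bigr).
\]
If $q>T-1$, the middle expression is negative, so the inequality still holds. Regret is nonnegative and $\beta B\le P_0$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}

The risk is that errors in one factor of \eqref{eq:product} bias the data for the next factor and grow with $k$. Lemma~\ref{lem:split} prevents this. Errors at incomplete prefixes can be absorbed by using more particles, and the weights of complete responses depend only on the first factor.

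\begin{proof}
\textbf{Prediction.} For factor $j$, fix a logit tolerance $\tau_j\le1$, to be chosen below, and put $\lambda_j=(\tau_j/(2S))^2$. The learner keeps a list of pairs $(\phi_i,\hat t_i)$ and the matrix $G_j=\lambda_j\mathrm{Id}+\sum_i\phi_i\phi_i^\top$. Suppose that it must evaluate factor $j$ at a point with feature $\phi$. If $\phi^\top G_j^{-1}\phi>1$, it estimates the logit $\hat t$ at that point from new votes and appends $(\phi,\hat t)$. In either case we now have $\phi^\top G_j^{-1}\phi\le1$, and it returns the logit $\phi^\top G_j^{-1}\sum_i\phi_i\hat t_i$.

Each appended pair at least doubles $\det G_j$. A list of length $m$ therefore satisfies $2^m\le(1+m/(\lambda_jd))^d$, and so $m\le m_j$ for some $m_j=O(d\ln(2S/\tau_j))$. Suppose that all stored logits have error at most $\alpha_j=\tau_j/(2\sqrt{m_j})$. By the Cauchy--Schwarz inequality, the returned logit has error at most
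\[
\alpha_j\sum_i|\phi^\top G_j^{-1}\phi_i|+\lambda_j|\phi^\top G_j^{-1}\theta_j|\le\alpha_j\sqrt{m_j}+\sqrt{\lambda_j}\,S=\tau_j.
\]

\textbf{Parameters.} Put $\gamma_j=\alpha_je^{-B}/8$. For $j\ge2$ take $\tau_j=1/k$, and let $\gamma$ be the value of $\gamma_j$ that this tolerance gives. Then take $\tau_1=\min\{\xi,\gamma/(4k)\}$.

Critic queries are answered by the product \eqref{eq:product}. Since $\ln\sigma$ is $1$-Lipschitz, these answers are accurate to a factor $e$ whenever the tolerances hold. Comparison queries are answered by the estimated logit of $w_1(y,z)=\sigma(r(y)-r(z))$, with error at most $\xi$.

\textbf{Collecting votes.} To estimate $w_j(s,z)$, the learner draws $n_j$ rollouts from $s$ and obtains one vote against $z$ for each. For $j=1$ the rollouts come from $\pr$. For $j\ge2$ they come from \Split{} on the subtree below $s$, with $g=f=\sigma(r(\cdot)-r(z))^{j-1}$ and $\lceil2e^2T/\gamma\rceil$ initial particles. It estimates $\bar g$ by the product of the first $j-1$ factors, and $f$ by the $(j-1)$-th power of the first factor. These recursive calls involve only factors below $j$.

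If the tolerances hold, Lemma~\ref{lem:split} applies with $\kappa=e$, $M=1$ and $\lambda=e^{\gamma/4}$. The conditional law of each rollout is then at least $(1-\gamma)\pi_{j-1,z}(\cdot\mid s)$. Each vote thus has conditional mean within $\gamma_j$ of $w_j(s,z)$.

The learner clips the win frequency to $[\sigma(-B),\sigma(B)]$ and stores its logit. The logit function is $4e^B$-Lipschitz on this interval, so a frequency error of at most $2\gamma_j$ gives a logit error of at most $\alpha_j$. Let $\bar m=\sum_jm_j$. By the Azuma--Hoeffding inequality, $n_j=O(\gamma_j^{-2}\ln(4\bar m/\eps))$ votes achieve this error except with probability $\eps/(2\bar m)$.

\textbf{Validity and cost.} Consider an ideal learner that replaces every stored logit with error above $\alpha_j$ by its true value. Its tolerances always hold, so the preceding analysis applies to it. It stores at most $\bar m$ logits. It therefore coincides with the real learner except with probability $\eps/2$.

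The total number of votes is at most $\sum_jm_jn_j=\widetilde O(d^2e^{2B}\sum_j\tau_j^{-2})$. Since $\tau_1^{-2}=\widetilde O(\xi^{-2}+dk^4e^{2B})$, this is the stated bound. Each rollout of the ideal learner makes $O(kAT^2/\gamma)$ calls in expectation, not counting other rollouts that it triggers. The number of rollouts equals the number of votes. Markov's inequality then gives the polynomial bound on training, except with probability $\eps/2$.

Finally, the ideal learner always gives valid answers, and $\Lambda_k(C)=1$ for $k\ge k^\star$. By Theorem~\ref{thm:votes}(a), NAAN with the ideal learner is within total variation $\eps$ of $\pi^\star$ and makes $O(P)$ expected queries. The coupling and Markov's inequality give the last two claims.
\end{proof}

\end{document}
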